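# On The Number Of Evaluations Needed To Compute Half-space Depth By Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The half-space depth of a point among $n$ observations in fixed dimension $d\ge3$ is the minimum of a criterion over subsets of $d-1$ observations. Chakraborty and Chaudhuri (2005) proposed two annealing algorithms for finding it. We determine, up to powers of $\log n$, how far these can be improved. Let the data be a random sample from a smooth positive density with moderate tails. Let the point be fixed with non-degenerate optimal directions or, for a symmetric density, be the centre or the sample coordinatewise median. With logarithmic cooling at the rate those authors prescribe and a random start, both algorithms need about $n^{d-1}$ evaluations of the criterion, as purely random search does. With power weights in place of exponential weights, about $n$ evaluations suffice, and no search that sees only values of the criterion can use fewer. We also give matching bounds for every approximation error. For such samples, the exact depth is thus found with high probability in nearly linear time. An example shows that in the worst case no such search improves on random sampling by more than a constant factor.

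**Keywords:** Half-space depth; Hitting times; Hyperplane arrangements; Lower bounds; Poincaré inequality; PPS sampling; Simulated annealing.

## 1 Introduction : The Cost Of Searching For An Optimal Subset

Several robust procedures require the best $l$-subset of the data under a criterion $h$. Chakraborty and Chaudhuri (2005) treated them together, using two Markov chain algorithms that need nothing but values of $h$. They proved convergence under logarithmic cooling, with an error probability that decays like a small power of the number of iterations. Their first example is the half-space depth (Tukey 1975) of the coordinatewise median, where $l=d-1$. There both algorithms outperform simple random sampling in their experiments. Their theorems leave open how the cost grows with $n$, and how much a better design could save.

The standard exact algorithms for the depth take $O(n^{d-1}\log n)$ operations (Rousseeuw and Struyf 1998, Dyckerhoff and Mozharovskyi 2016). Approximations with worst-case guarantees have costs whose exponents also grow with $d$; see Chen, Morin and Wagner (2013) and, for the related half-space discrepancy, Matheny and Phillips (2021). Dyckerhoff, Mozharovskyi and Nagy (2021) compared annealing and other local searches over directions numerically. For annealing in other problems, Sorkin (1991) proved efficiency on certain fractal landscapes, and Chen, Mikulincer, Reichman and Wein (2023) proved lower bounds for independent sets. We know of no earlier guarantee, with an exponent free of $d$, that a local search finds the exact sample depth.

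We start from a simple obstruction. A search making $m$ evaluations uses at most $lm$ observations. It can therefore do no better than a complete enumeration of the roughly $m^l$ subsets of a random subsample. Our main result is that, under the sampling conditions of Section 2, annealing matches this enumeration with only about $m$ evaluations. Section 3 shows that the prescribed logarithmic cooling gains nothing of the kind, and Section 4 shows that conditions on the data are necessary. All proofs are in the Appendix.

## 2 The Best Possible Search For The Half-space Depth

Fix $d\ge3$, and put $l=d-1$ and $Y_i=X_i-x$. The data are in *general position* if any $d$ of the $Y_i$ are linearly independent. Let $\mathcal S_l$ be the set of ordered $l$-tuples of distinct indices. Each $z\in\mathcal S_l$ determines a hyperplane through $x$, and $nh(z)$ is $l$ plus the smaller of the numbers of observations on its two open sides. The depth in Tukey's convention is $\min h-l/n$. We call the integer
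$$t(z)=n\{h(z)-\min h\}$$
the *deficit* of $z$.

### 2.1 Conditions On The Sample

**Condition 1:** $X_1,\dots,X_n$ are independent, with a positive, continuously differentiable density $f$ satisfying $f(y)\le C(1+\|y\|)^{-d-1}$ and $\|\nabla f(y)\|\le C(1+\|y\|)^{-d-2}$.

For a unit vector $u$, let $\phi(u)$ be the mass that $f$ gives to $\{y:u^T(y-x)<0\}$.

**Condition 2:** One of the following holds.

- *Central case.* The density $f$ is centrally symmetric, and $x$ is either its centre or the sample coordinatewise median (the $\lceil n/2\rceil$-th order statistic in each coordinate).
- *Non-central case.* The point $x$ is fixed, $\phi$ has finitely many minimizers $u_j$, and $\phi(u)-\min\phi\ge c\min_j\|u-u_j\|^2$ for some $c>0$.

For normal distributions, and for multivariate $t$ distributions with at least one degree of freedom, these conditions cover every fixed $x$ as well as the median. Indeed, after standardization, $\phi(u)=F(u^Tx)$ with $F'$ positive and continuous.

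Define
$$\rho(t)=\begin{cases}\min\{t^2,n\}&\text{in the central case,}\\ \min\{t^2,(nt)^{1/2},n\}&\text{in the non-central case,}\end{cases}\qquad \kappa(\tau)=\frac n{\rho(1+\tau)}.$$

Theorems 2.1, 2.2 and 3.1 refer to an event $\mathcal E_n$, constructed in the Appendix. It depends only on the unordered sample, and $P(\mathcal E_n)\to1$. In these theorems $n$ is sufficiently large, and $L$ is a power of $\log n$ whose exponent depends only on $d$.

### 2.2 A Lower Bound For Every Search

A *search* is any randomized rule that chooses tuples one after another, knowing the values of $h$ at its earlier choices. It may know $f$, and its other computations are not charged.

**Theorem 2.1** *Assume Conditions 1 and 2. For every search making $m$ evaluations and every integer $\tau\ge0$,*
$$P(\text{some evaluated tuple has deficit at most }\tau\mid\mathcal E_n)\le L\{m/\kappa(\tau)\}^l .$$

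### 2.3 Annealing With Power Weights

We recall the algorithms of Chakraborty and Chaudhuri (2005). An iteration updates the $l$ coordinates of the current tuple $z$ in turn, using a weight $g$ that is a non-increasing function of $h$. Tuples with a repeated index have weight zero.

- *Algorithm 1* draws the new coordinate with probability proportional to $g$. An iteration takes at most $nl$ evaluations.
- *Algorithm 2* proposes a uniform index from $\{1,\dots,n\}$ and accepts the resulting tuple $z'$ with probability $\min\{g(z')/g(z),1\}$. An iteration takes at most $l$ evaluations.

Both report $M_N$, the best tuple evaluated in $N$ iterations.

We change only the weights. Divide the run into $J=\lceil\log_2n\rceil+1$ stages of at least $\lfloor N/J\rfloor$ iterations each, with scales $s=n,n/2,n/4,\dots$. In the stage with scale $s$, use
$$g(z)=\rho\big(1+s+n\{h(z)-h(M)\}^+\big)^{-l},\tag{2.1}$$
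where $M$ is the best tuple known at the start of the stage. The aim is to stop the numerous poor tuples from outweighing the few good ones, as in the $1/k$ ensemble of Hesselbo and Stinchcombe (1995).

**Theorem 2.2** *Assume Conditions 1 and 2, and use the weights (2.1). For every sample in $\mathcal E_n$, every initial tuple and every integer $\tau\ge0$,*
$$P\{t(M_N)>0\}\le n^d\exp(-N/L)\qquad\text{for Algorithm 1,}$$
$$P\{t(M_N)>\tau\}\le n^d\exp[-N/\{L\kappa(\tau)\}]\qquad\text{for Algorithm 2.}$$

Hence, up to powers of $\log n$, it takes $\kappa(\tau)$ evaluations to reach deficit $\tau$, and Algorithm 2 is optimal among all searches. For $m\le n$ evaluations, this corresponds to an error in $h$ of order
$$(nm)^{-1/2}\quad\text{(central case)},\qquad (nm)^{-1/2}+m^{-2}\quad\text{(non-central case)}.$$
The exponents do not involve $d$. If it is not known which case holds, the two schedules can be run one after the other.

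For the exact minimum, both algorithms are optimal up to powers of $\log n$. All the values needed in one update of Algorithm 1 can be found together, by projecting the $Y_i$ on the plane orthogonal to the $l-1$ retained vectors and sorting by angle (Rousseeuw and Ruts 1996). So, under Conditions 1 and 2, *Algorithm 1 returns the exact depth with probability tending to one in $n(\log n)^{O(1)}$ arithmetic operations.* It does not certify its answer. We have not optimized the powers of $\log n$, and we make no claim for small samples or growing $d$.

## 3 Comparison With Logarithmic Cooling And Simple Random Sampling

Let $\Delta$ be the largest change in $h$ caused by changing one coordinate. The convergence condition (2.2) of Chakraborty and Chaudhuri (2005) concerns the weights $\exp(-T_kh)$ at iteration $k$, with
$$0\le T_k\le(l\Delta)^{-1}\log(k+1).\tag{3.1}$$
Their Theorem 2.2 uses the largest such $T_k$.

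**Theorem 3.1** *Assume Conditions 1 and 2. Start Algorithm 1 or 2 from a uniform tuple, with weights $\exp(-T_kh)$, where the $T_k$ may be adaptive but satisfy (3.1) for all $k$. For every sample in $\mathcal E_n$, the probability that a minimizer of $h$ is among the first $m$ evaluated tuples is at most $L(m+n)/n^{d-1}$. The same holds for simple random sampling of tuples.*

So the weights (2.1) lower the exponent of $n$ from $d-1$ to $1$, and by Theorem 2.1 it cannot be lowered further. Theorem 3.1 says nothing about exponential weights cooled faster than (3.1).

## 4 Comparison In The Worst Case

Without the sampling conditions, the gain can disappear entirely. This remains true if the evaluation of $(i_1,\dots,i_l)$ also reveals the sign of $\det(Y_{i_1},\dots,Y_{i_l},Y_j)$ for every $j$.

**Theorem 4.1** *There is $c>0$, depending only on $d$, such that the following hold for large $n$ and every search making $m$ evaluations, even with this extra information.*

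*(i) If $n$ is even and $m\le cn^{d-1}$, there is a data set in general position on which the search evaluates a minimizer of $h$ with probability at most $1/4$.*

*(ii) If $m\le cn^{(d-1)/2}$, the same bound holds for a random sample from some distribution, depending on $n$, whose samples are almost surely in general position.*

Simple random sampling succeeds with probability at least $1-e^{-1}$ in $\binom n{d-1}$ evaluations. By (i), it is optimal in the worst case up to a constant factor. By (ii), for $d\ge4$ the nearly linear bound cannot hold uniformly over all distributions.

## A APPENDIX : PROOFS

Lemma A.2 shows that nearly optimal tuples are few. It is an isolation argument in the spirit of Beier and Vöcking (2006). Lemma A.3 joins every tuple to an optimum by short random paths, using the random sampling technique of Clarkson and Shor (1989). The passage from paths to a Poincaré inequality follows Diaconis and Stroock (1991) and Sinclair (1992).

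Constants $C,c>0$ may depend on $d$, on $f$, and on $x$ when it is fixed. We write $a\lesssim b$ if, for large $n$, $a$ is at most $b$ times a power of $\log n$ whose exponent depends only on $d$. We use repeatedly that $\rho$ is non-decreasing and that $\rho(\lambda t)\le\lambda^2\rho(t)$ for $\lambda\ge1$.

We need two standard facts about a class of sets of bounded Vapnik–Chervonenkis dimension (Boucheron, Bousquet and Lugosi 2005, Sections 3 and 5.1). Let $\#E$ be the number of sample points in $E$. First, with probability at least $1-n^{-2d}$,
$$|\#E-nP(E)|\le C\big[\{nP(E)\log n\}^{1/2}+\log n\big]\quad\text{for all }E\text{ in the class.}\tag{A.1}$$
Second, the expectation of $\sup_E|\#E-nP(E)|$ is at most $Cn^{1/2}$. Neither constant depends on the distribution.

For unit vectors $u,v$ at angle $\theta(u,v)$, put
$$S(u)=\#\{i:u^TY_i<0\},\qquad t(u)=S(u)-\min S,\qquad r(u,v)=1+n\theta(u,v).$$
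An index $i$ *separates* $u$ and $v$ if $(u^TY_i)(v^TY_i)<0$, and $D(u,v)$ is the number of such indices. A *vertex* is a unit vector $w$ orthogonal to $l$ of the $Y_i$, whose indices form the set $I(w)$. In general position, $S$ attains its minimum at a vertex. A tuple $z$ has two vertices $\pm w$, and $t(z)=\min\{t(w),t(-w)\}$.

**Lemma A.1** *Under Conditions 1 and 2, with probability tending to one, the data are in general position and the following hold for all unit vectors $u,v$.*

*(i) $r(u,v)\lesssim1+D(u,v)$.*

*(ii) For every $a\ge1$, the number of $Y_i$ orthogonal to some unit vector $w$ with $r(u,w)\le a$ is $\lesssim a$. In particular, $|S(u)-S(v)|\lesssim r(u,v)$.*

*(iii) In the central case, $|S(u)-S(v)|\lesssim r(u,v)^{1/2}$.*

*(iv) $\rho(1+t(v))\lesssim\rho(1+t(u))+r(u,v)$.*

**Proof:** In the central case, take the centre as origin. The direction $\omega=(X-y)/\|X-y\|$ of an observation seen from $y$ has density
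$$p_y(\omega)=\int_0^\infty f(y+a\omega)a^{d-1}\,da .$$
By Condition 1, for $y$ in a bounded set, this is bounded above and away from zero, and is Lipschitz in $(y,\omega)$. The one-dimensional marginal densities of $f$ are bounded above, and are bounded away from zero on bounded sets.

Let $\mathcal G$ be the event that (A.1) holds for all intersections of two open or closed half-spaces, and for all bands $\{|u^T\omega|\le\beta\}$ seen from any $y$. On $\mathcal G$, the median satisfies $\|x\|\le C(\log n/n)^{1/2}$.

General position is almost sure for fixed $x$. For the median, fix the indices that supply its coordinates. The matrix with rows $Y_i$ then has one zero in each column, and its other entries have a joint density. A $d\times d$ minor vanishes identically only if it has a zero row. On $\mathcal G$ this requires an observation within $C(\log n/n)^{1/2}$ of the origin, which has probability $o(1)$ because $d\ge3$.

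The wedge $\{v^T\omega<0\le u^T\omega\}$ has probability between $c\theta$ and $C\theta$, where $\theta=\theta(u,v)$. A band has probability at most $C\beta$. On $\mathcal G$ these facts give (i), (ii) and
$$|S(v)-S(u)-n\{\phi(v)-\phi(u)\}|\lesssim r(u,v)^{1/2}.\tag{A.2}$$
Here $\phi(v)-\phi(u)$ is the integral of $p_x(\omega)-p_x(-\omega)$ over the wedge.

In the central case the integrand is $O(\|x\|)$, since $p_0$ is even. As $n\|x\|\theta\lesssim r(u,v)^{1/2}$, we get (iii), and (iv) follows.

In the non-central case, let $v'$ be the reflection of $v$ in $u$ along a great circle through both. The wedges for $(v',u)$ and $(u,v)$ differ by a rotation through $\theta$. Since $p_x$ is Lipschitz, $\phi(v)+\phi(v')-2\phi(u)\le C\theta^2$. Now (A.2) and $t(v')\ge0$ give
$$t(v)\lesssim t(u)+r^2/n+r^{1/2},\qquad r=r(u,v).$$
Both $\rho(r^2/n)$ and $\rho(r^{1/2})$ are at most $r$, so (iv) follows. □

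**Lemma A.2** *Under Conditions 1 and 2, with probability tending to one, the number of vertices of deficit at most $t$ is $\lesssim\rho(1+t)^l$, simultaneously for all $t\ge0$.*

**Proof:** We first prove the bound $\lesssim t^{2l}$ for $t=1,2,4,\dots$. Put $b=t^2\log^5n$. There are at most $2n^l$ vertices, so we may assume $b\le n$.

*Discretization.* Let $\mathcal U$ be a maximal set of unit vectors at mutual angles at least $1/n$. Let $\mathcal Y=\{x\}$ if $x$ is fixed. For the median, let $\mathcal Y$ be the part of the grid $(t/n)\mathbb Z^d$ in the unit ball. Write $S_y$ for the function $S$ computed at $y$ instead of $x$. For $(y,u)\in\mathcal Y\times\mathcal U$, let $E(y,u)$ be the event that $\mathcal G$ holds,
$$\|x-y\|\le dt/n,\qquad\text{and}\qquad S_y(u)\le\min S_y+C_1t\log n .$$

On $\mathcal G$, moving $x$ by at most $dt/n$, or a direction by at most $1/n$, changes a count by at most $C(t+\log n)$. So, for a suitable $C_1$, every vertex of deficit at most $t$ is within angle $1/n$ of some $u$ for which some $E(y,u)$ holds. By Lemma A.1(ii), each $u$ accounts for $\lesssim1$ vertices. By Markov's inequality and a union bound over the $O(\log n)$ values of $t$, it suffices to show that
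$$\sum_{y,u}P\{E(y,u)\}\lesssim b^l.\tag{A.3}$$

*Modifying the sample.* Fix $(y,u)$, and measure directions $\omega$ from $y$. Let
$$B=\{-b/n\le u^T\omega<0\},\qquad \eta=(b\log n)^{-1/2},$$
so that $\eta b=t\log^2n$. Mark each observation independently with probability $\eta$. Replace each marked observation in $B$ by a fresh draw from $f$ conditioned on $u^T\omega>0$.

We have $P(B)\le Cb/n$. If $\theta(u,v)\ge b/n$, then $B\cap\{v^T\omega>0\}$ contains a wedge of angle $b/n$, and so has probability at least $cb/n$. Apply (A.1) to the marked sample. Except with probability $n^{-2d}$, at most $Ct\log^2n$ observations are replaced, and for every such $v$ at least $ct\log^2n$ of them had $v^T\omega>0$.

An observation with $u^T\omega<0$ contributes at most $0$ to $S_y(v)-S_y(u)$, and it contributes $-1$ if $v^T\omega>0$. Its replacement contributes at least $0$. So the modification raises $S_y(v)-S_y(u)$ by at least $ct\log^2n>C_1t\log n$ for all these $v$.

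It also moves each coordinate of the median by at most $Ct\log^2n$ places among the original order statistics. On $\mathcal G$ this is a distance $O(t\log^2n/n)$. For a suitable $C_2$, let $F(y,u)$ be the event
$$\|x-y\|\le C_2t\log^2n/n,\qquad S_y(v)>S_y(u)\ \text{ whenever }\ \theta(u,v)\ge b/n.$$
With $\tilde P$ the law of the modified sample, we have shown that $P\{E(y,u)\}\le\tilde P\{F(y,u)\}+n^{-2d}$.

*Changing the measure back.* The modified observations are independent with density $(1+\chi)f$. Here $\chi=-\eta$ on $B$, $\chi=\eta P(B)/P(u^T\omega>0)$ on $\{u^T\omega>0\}$, and $\chi=0$ elsewhere. Thus
$$\int\chi f=0,\qquad n\int\chi^2f\le C/\log n,\qquad \chi\le Cn^{-1/2}.$$
Take $p=\log n$. Since $p\chi\le1$, we have $(1+\chi)^p\le1+p\chi+p^2\chi^2$. The likelihood ratio of the whole sample therefore has $L_p$ norm at most $\exp(np\int\chi^2f)\le C$. By Hölder's inequality,
$$\tilde P(F)\le CP(F)^{1-1/p}\le Ce^{2d}\{P(F)+n^{-2d}\}.$$

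For any one sample, $F(y,u)$ can hold for only $\lesssim1$ values of $y$. If $F(y,u)$ and $F(y,u')$ both hold, then $\theta(u,u')<b/n$, since otherwise each of $S_y(u)$ and $S_y(u')$ would exceed the other. So $\lesssim b^l$ of the events $F(y,u)$ occur at once. There are $O(n^{2d-1})$ pairs $(y,u)$, and summation gives (A.3). This completes the central case.

*The non-central case.* It remains to treat $1+t\ge n^{1/3}$. Let $t(w)\le t$, let $u_j$ be the minimizer of $\phi$ nearest to $w$, and let $r=r(u_j,w)$. Since $S(w)-S(u_j)\le t$, Condition 2 and (A.2) give $r^2/n\lesssim t+r^{1/2}$. Hence
$$r\lesssim(nt)^{1/2}+n^{2/3}\lesssim\{n(1+t)\}^{1/2},$$
and Lemma A.1(ii) bounds the number of such $w$ as required. □

Let $\mathcal E_n$ be the event that the conclusions of Lemmas A.1 and A.2 hold.

**Proof of Theorem 2.1:** Condition on an unordered sample in $\mathcal E_n$. This determines $x$, and the observations are assigned to indices uniformly at random. Reveal the observation at an index when the search first uses that index. All earlier answers are determined by what has been revealed, so each new observation is uniform among those remaining.

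We may assume $lm\le n$. The observations used then lie in a simple random sample of size $lm$, which contains a given $l$-subset with probability at most $(lm/n)^l$. Sum over the $\lesssim\rho(1+\tau)^l$ subsets allowed by Lemma A.2. □

Now fix a sample in $\mathcal E_n$ and a scale $s$. Put
$$\sigma=\rho(1+s),\qquad \mathcal T=\{z:t(z)\le s/2\},\qquad \gamma(\cdot)=\rho(1+s+t(\cdot))^{-l},$$
where $\gamma$ is defined on both tuples and vertices. Summing over dyadic ranges in Lemmas A.2 and A.1(ii) gives, for sums over vertices $v$,
$$\sum_v\gamma(v)\lesssim1,\qquad\sum_vr(v,w)^{-l}\lesssim1.\tag{A.4}$$
Lemma A.1(iv) gives
$$\gamma(w)^{-1}\lesssim\gamma(v)^{-1}+r(v,w)^l.\tag{A.5}$$

A *step* is a pair of tuples that differ in one coordinate. It is *active* unless both tuples lie in $\mathcal T$.

**Lemma A.3** *For each $z\in\mathcal S_l$ there is a random path $\Gamma_z$ from $z$ to $\mathcal T$, of expected length $\lesssim1$, in which each tuple belongs to at most four steps. For all tuples $y,y'$,*
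$$\sum_z\gamma(z)P(y\text{ lies in an active step of }\Gamma_z)\lesssim\gamma(y),\tag{A.6}$$
$$\sum_z\gamma(z)P(\{y,y'\}\text{ is an active step of }\Gamma_z)\lesssim\sigma^{-1}\min\{\gamma(y),\gamma(y')\}.\tag{A.7}$$

**Proof:** *A walk driven by deletions.* Take a vertex $v$, an index set $R\supseteq I(v)$, and signs $\epsilon_i$ with $\epsilon_iv^TY_i\ge0$. Delete indices from $R$ one at a time until $l$ remain. Starting from $w=v$, we maintain a vertex $w$ such that
$$I(w)\subseteq R,\qquad \epsilon_iw^TY_i\ge0\ \text{ for all }i\in R.$$
If the deleted index is not in $I(w)$, keep $w$. Otherwise move $w$ along the great circle orthogonal to its other $l-1$ vectors, in a direction given by a fixed rule. Stop when it first becomes orthogonal to a further $Y_i$ with $i$ still in $R$. Such an index exists because $|R|\ge l$.

Each move exchanges one index, and no index set is revisited. No index still in $R$ separates $w$ from $v$. At the end, $I(w)=R$.

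*The paths.* Order all the indices at random, and let $R_k$ be the set of the first $k$. The probability that no index of $R_k$ separates two given vertices $v,w$ is at most $\exp\{-kD(v,w)/n\}$. By a union bound and Lemma A.1(i), with probability at least $1/2$,
$$r(v,w)\lesssim n/k\quad\text{for all }k\text{ and all vertices }v,w\text{ not separated by }R_k.\tag{A.8}$$
We condition on this event, which at most doubles probabilities and expectations of non-negative variables.

Let $v$ be a vertex of $z$ with $t(v)=t(z)$. Let $v^*$ be a fixed vertex of deficit zero, and put $k_0=\min\{n,\lceil ln/\sigma\rceil\}$. Run two walks.

- The first starts from $v$ with $R=R_{k_0}\cup I(v)$. It deletes the elements of $I(v)\setminus R_{k_0}$ in numerical order (the *initial* moves). It then passes through $R_{k_0},R_{k_0-1},\dots,R_l$ (the *main* moves).
- The second starts from $v^*$ and passes through $R_n,R_{n-1},\dots,R_l$.

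Both end with index set $R_l$. Follow the first walk and then the reverse of the second, putting each entering index in the position of the leaving one. This is $\Gamma_z$. It ends at an ordering of $I(v^*)$, which lies in $\mathcal T$.

Before conditioning, the $k$-th index is uniform on $R_k$ given $R_n,\dots,R_k$. Its deletion therefore causes a move with probability $l/k$. So the expected length is $O(\log n)$.

*The loads.* Fix a vertex $w$ of $y$, and note that $\gamma(w)\le\gamma(y)$. For (A.6), let $A$ be the index set of $y$ and put $e=0$. For (A.7), let $A$ be the union of the index sets of $y$ and $y'$, and put $e=1$. Thus $|A|=l+e$.

We show that each kind of move with endpoint $w$ contributes $\lesssim\sigma^{-e}\gamma(w)$ to the sum in question. This suffices, by symmetry between $y$ and $y'$. Each $v$ arises from at most $l!$ tuples, so we may sum over $v$. Recall that $j$ given indices all lie in $R_k$ with probability at most $(k/n)^j$.

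1. A main move from $R_k$ to $R_{k-1}$ requires $A\subseteq R_k$. By (A.8) and $k\le k_0$, it also requires $k/n\lesssim1/\max\{\sigma,r(v,w)\}$. The sets $R_k$ are nested, so the probability of such a move is $\lesssim\sigma^{-e}r(v,w)^{-l}$. By (A.5) and (A.4),
$$\sum_v\gamma(v)r(v,w)^{-l}\lesssim\gamma(w)\sum_v\{r(v,w)^{-l}+\gamma(v)\}\lesssim\gamma(w).$$

2. An initial move requires $r(v,w)\lesssim\sigma$, by (A.8), and then $\gamma(v)\lesssim\gamma(w)$ by (A.5). By Lemma A.1(ii), there are $\lesssim\sigma^{l-j}$ such vertices $v$ with $|I(v)\cap A|=j$. The move also requires $A\setminus I(v)\subseteq R_{k_0}$, which has probability $\lesssim\sigma^{-(l+e-j)}$. Summing over $j$ gives $\lesssim\sigma^{-e}\gamma(w)$.

3. In a move of the second walk from $R_k$ to $R_{k-1}$, both endpoints satisfy $\rho(1+t(\cdot))\lesssim n/k$, by (A.8) and Lemma A.1(iv). If the step is active, one endpoint has deficit above $s/2$, and so $\rho(1+s+t(w))\lesssim n/k$. Since $A\subseteq R_k$, the probability is $\lesssim\rho(1+s+t(w))^{-l-e}\le\sigma^{-e}\gamma(w)$. Now multiply by $\sum_v\gamma(v)\lesssim1$. □

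**Proof of Theorem 2.2:** Suppose that the stage with scale $s$ begins with $t(M)\le s$, as the first stage does. Then
$$\{1+s+t(z)\}/2\le1+s+\{t(z)-t(M)\}^+\le1+s+t(z),$$
so $\gamma\le g\le4^l\gamma$. Hence Lemma A.3 holds with $g$ in place of $\gamma$.

Use the inner product $\langle\psi,\psi'\rangle=\sum_zg(z)\psi(z)\psi'(z)$, and let $K_j$ be the Markov kernel that updates coordinate $j$. It is self-adjoint, and $0\le K_j\le I$. For Algorithm 1, this holds because $K_j$ is a conditional expectation. For Algorithm 2, $g(y)K_j(y,y')=\min\{g(y),g(y')\}/n$ when $y$ and $y'$ differ only in coordinate $j$, and $K_j(y,y)\ge1/n$. Positivity follows because the kernel $\min(a,b)$ on $(0,\infty)$ is positive semidefinite.

Let $\psi$ vanish on $\mathcal T$. Summing its increments along $\Gamma_z$ and applying the Cauchy–Schwarz inequality gives
$$\psi(z)^2\lesssim E\sum_{\text{active steps }\{y,y'\}\text{ of }\Gamma_z}\{\psi(y)-\psi(y')\}^2 .$$
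Multiply by $g(z)$ and sum over $z$. For Algorithm 2, apply (A.7). For Algorithm 1, a step in coordinate $j$ has $K_j\psi(y)=K_j\psi(y')$, so that
$$\{\psi(y)-\psi(y')\}^2\le2\{(I-K_j)\psi(y)\}^2+2\{(I-K_j)\psi(y')\}^2,$$
and we apply (A.6). The result is
$$\lambda\|\psi\|^2\le\sum_j\langle\psi,(I-K_j)\psi\rangle,\tag{A.9}$$
where $\lambda\gtrsim1$ for Algorithm 1 and $\lambda\gtrsim\sigma/n$ for Algorithm 2.

We pass to a whole iteration by a familiar telescoping argument; see Kwon, Jones and Qin (2026) for general comparisons of scans. Put $\psi_{l+1}=\psi$, $\psi_j=K_j\psi_{j+1}$, $\delta_j=\|\psi_{j+1}\|^2-\|\psi_j\|^2$ and $\delta=\sum_j\delta_j$. Since $0\le K_j\le I$,
$$\delta_j\ge\|(I-K_j)^{1/2}\psi_{j+1}\|^2\ge\|\psi_{j+1}-\psi_j\|^2 .$$
Hence $\|(I-K_j)^{1/2}\psi\|\le\sum_{i\ge j}\delta_i^{1/2}\le(l\delta)^{1/2}$. By (A.9),
$$\|K_1\cdots K_l\psi\|^2\le(1-\lambda/l^2)\|\psi\|^2 .$$

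This bounds the norm of the transition operator of the chain killed on ending an iteration in $\mathcal T$. There are at most $n^l$ tuples, and $n^{-l}\le g\le1$. So, from any tuple, the probability of surviving $k$ iterations is at most $n^l\exp\{-k\lambda/(2l^2)\}$.

If $\mathcal T$ is reached, the next stage begins with $t(M)\le s/2$. Deficits are integers and the last scale is at most $1$. Thus $t(M_N)\le\tau$ if all stages with $s>\tau$ succeed. In those stages $\sigma/n\ge1/\kappa(\tau)$, and a union bound over at most $J$ stages finishes the proof. □

**Proof of Theorem 3.1:** By Lemma A.2 there are $\lesssim1$ minimizers, which settles simple random sampling. For the two algorithms, it suffices to consider one fixed minimizer, and we may assume $m\le n^l$.

Any two $l$-subsets are joined by at most $l$ exchanges, so all tuples have deficit at most $ln\Delta$. Lemma A.2 then forces $\rho(1+ln\Delta)\gtrsim n$. Thus $n\Delta\gtrsim n^{1/2}$ in the central case, and $n\Delta\gtrsim n$ in the non-central case. By Lemma A.1(ii) and (iii), there is an angle $\theta_0\gtrsim1$ within which $S$ changes by at most $n\Delta/\log n$.

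Take any tuple $z$ and any coordinate. The tuples obtained by changing that coordinate have their vertices on one great circle. By Lemma A.1(i), $\gtrsim n$ of these vertices lie within angle $\theta_0$ of a vertex of $z$. By (3.1), the corresponding tuples have weights within a constant factor of the weight of $z$. Consequently, whatever the past,

- an update of Algorithm 1 selects any given index with probability $\lesssim1/n$;
- an update of Algorithm 2 accepts a new index with probability at least some $a\gtrsim1$.

An update of Algorithm 1 evaluates the minimizer only if the other $l-1$ coordinates already agree with it. These come from the preceding updates or from the uniform start, so the probability is $\lesssim n^{1-l}$. There are $O(1+m/n)$ updates.

For Algorithm 2, fix an update and look back over $\lceil l\log n/a\rceil+1$ iterations. Except with probability $ln^{-l}$, each coordinate is either its initial value or a value proposed during this window. The proposals are uniform, independent, and independent of the start. So the update evaluates the minimizer with probability $\lesssim n^{-l}$. □

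**Proof of Theorem 4.1:** We adapt the adversary of Erickson and Seidel (1995), with the curve used by Erickson (1999). Let $x=0$ and $\xi(a)=(1,a,\dots,a^{d-2},a^d)^T$. Then
$$\det\{\xi(a_1),\dots,\xi(a_d)\}=\Big(\sum_ia_i\Big)\prod_{i<j}(a_j-a_i).\tag{A.10}$$
For the hyperplane spanned by $\xi(a_1),\dots,\xi(a_l)$, with normal $u$, the polynomial $u^T\xi(a)$ has the roots $a_1,\dots,a_l$ and $-\sum_{i\le l}a_i$.

*The data.* We use $\nu$ integer labels, where $\nu$ is chosen below, and put $q=\lfloor\nu/(2l)\rfloor$. Let
$$G_i=\{(4d)^iq+1,\dots,(4d)^iq+q\}\quad(1\le i\le l),\qquad G_0=-(G_1+\dots+G_l).$$
These sets contain at most $2lq$ labels, and we add arbitrary further integers to reach $\nu$. Put $\epsilon_j=(-1)^{l-i}$ for $j\in G_i$, and $\epsilon_j=1$ for the added labels. A *pattern* is a set $\alpha=\{j_0,\dots,j_l\}$ with $j_i\in G_i$ and sum zero. There are $q^l$ patterns.

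Given $\alpha$, an observation with label $j$ and offset $\beta$, where $0<|\beta|\le1/(4d^2)$, is
$$X=\epsilon_j\,\mathrm{sign}(\beta)\,\xi(a),\qquad a=j+\beta-\frac{1(j\notin\alpha)}{2d}.$$
The *null data* are defined in the same way with $\alpha=\emptyset$. Each label has its own interval of parameters $a$. These intervals are disjoint, and the order of the parameters does not depend on $\alpha$.

A sum of $d$ parameters from these intervals is within $1/(4d)$ of $\Sigma-k/(2d)$, where $\Sigma$ is the sum of their labels and $k$ of those labels lie outside $\alpha$. Unless $k=\Sigma=0$, the sum is therefore positive when $\Sigma\ge1$ and negative otherwise, just as for the null data.

Suppose that $k=\Sigma=0$, and let $j_i$ occur $k_i$ times. Then $\sum_{i\ge1}(k_i-k_0)j_i=0$. Since $j_i>d(j_1+\dots+j_{i-1})$, all the $k_i$ are equal, and hence equal to one.

*Few tuples reveal the pattern.* Say that a tuple *hits* $\alpha$ if its labels are $l$ distinct members of $\alpha$. A tuple hits at most one pattern. By (A.10) and the above, a tuple that does not hit $\alpha$ receives the same answer as for the null data. Draw $\alpha$ uniformly, independently of the labels, the offsets and the randomness of the search. The search follows its null run until its first hit, so it makes a hit with probability at most $m/q^l$.

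*Only hits can be optimal.* Split each interval into two halves according to the sign of $\beta$. If a tuple does not hit $\alpha$, its last root $-\sum a_i$ lies in no interval. At least $\nu-l$ intervals then contain no root, and each of them puts one half on each side of the hyperplane. In contrast, $\prod_i(a-j_i)$ has the form $u^T\xi(a)$, because its roots sum to zero. Its negative side contains no observation with a label in $\alpha$, and so contains only $\nu-d=\nu-l-1$ halves.

For (i), take $\nu=n/2$, and give each label two observations, with offsets $1/(8d^2)$ and $-\sqrt2/(8d^2)$. No $d$ parameters sum to zero, so the data are in general position. By the preceding paragraph, every minimizer hits $\alpha$.

For (ii), draw labels and offsets independently and uniformly, with $\nu=\lfloor c_0n^{1/2}\rfloor$. General position is almost sure, and each half has probability $1/(2\nu)$. For small $c_0$, the bound stated after (A.1) gives $\sup_u|S(u)-n\phi(u)|<n/(4\nu)$ with probability at least $7/8$. On this event, every minimizer hits $\alpha$.

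In both cases $m/q^l\le1/8$ if $c$ is small. The success probability averaged over $\alpha$ is then at most $1/4$, so it is at most $1/4$ for some $\alpha$. □
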